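\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Proof of the Strongly Universal Latency of Queue-Backoff on $1$-Activating Perpetual Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We consider the deterministic broadcast algorithm \textsc{Queue-Backoff} on a multiple-access channel with collision detection and $n$ stations.
Packets come from a leaky-bucket adversary of type $(\rho,\beta)$, with $\rho<1$, who activates at most one station per round.
A theorem of Aldawsari, Chlebus, and Kowalski says that the queues are then at most $\frac{\rho}{1-\rho}\,n+\beta$, that the latency is at most $\frac{\rho}{(1-\rho)^2}\,n+\frac{\beta}{1-\rho}$, and that the latency is bounded independently of~$n$ for small injection rates.
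We derive all three claims, with the same constants, from one counting inequality.
The proof is self-contained and does not need to identify a worst-case execution.

\medskip

\noindent
\textbf{Key words:}
multiple-access channel,
leaky-bucket adversary,
deterministic broadcast,
queue size,
packet latency.
\end{abstract}

\section{Introduction}

\label{sec:introduction}

We consider deterministic broadcasting on a multiple-access channel when an adversary injects packets and activates at most one station per round.
Our goal is to explain, as simply as possible, why a fixed set of stations lets algorithm \textsc{Queue-Backoff} handle every injection rate below~$1$.

Adversarial queuing originates in the work on routing by Borodin et al.~\cite{BorodinKRSW01}.
Chlebus et al.~\cite{ChlebusKR12} applied it to deterministic broadcasting by stations with queues.
Anantharamu and Chlebus~\cite{AnantharamuC15} designed \textsc{Queue-Backoff} for ad-hoc channels, in which the supply of stations is unlimited.
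They showed that its latency there is bounded for injection rates up to~$\frac12$ and unbounded for greater rates.
Aldawsari et al.~\cite[Theorem~3]{AldawsariCK21} found that the same algorithm has strongly universal latency on perpetual channels, which have a fixed set of stations, and they gave explicit bounds on its queues and latency.
We take this as the main theorem of~\cite{AldawsariCK21} and prove it in full; the other algorithms studied there are not considered here.

The only earlier proof of this theorem that we know of is the one in~\cite{AldawsariCK21}.
It describes a two-part strategy of the adversary and treats it as the worst one.
It then divides the resulting execution into phases, passes to an equilibrium, adds burstiness separately, and sums a geometric series of delays.
Independence of~$n$ for small rates is imported from~\cite[Theorem~4]{AnantharamuC15}, which rests on another analysis of worst-case strategies.

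Our proof uses none of these steps.
We take an arbitrary execution and look at a round in which the channel lags the most behind a server working at rate~$\rho$.
Counting the collisions in one interval that ends at this round gives an inequality, which yields both the queue bound and the latency bound.
The count involves only the stations that are active simultaneously.
Each of them holds a packet, so for $\rho<\frac12$ the queue bound limits their number, and independence of~$n$ follows by substitution.

Several ingredients are known.
Measuring backlog by an extremum of a cumulative process goes back at least to Loynes~\cite{Loynes62}, and its use for leaky-bucket traffic is standard in the network calculus of Cruz~\cite{Cruz91}.
Altman et al.~\cite{AltmanFRS98} gave bounds for polling systems with such traffic, assuming that each cycle serves at least the amount of work present at its start; \textsc{Queue-Backoff} resembles such a system, with collisions acting as switchover times.
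Bounding the delay of a packet by the packets and stations it meets is an idea from~\cite[Lemma~5]{AnantharamuC15}.
We do not use any result of these papers as a step of the proof.

\paragraph{An overview of the document.}

Sections~\ref{sec:preliminaries}, \ref{sec:adversary}, and~\ref{sec:algorithm} recall the channel, the adversary, and the algorithm, following~\cite{AldawsariCK21,AnantharamuC15}.
Section~\ref{sec:bounds} contains the proof.
Section~\ref{sec:conclusion} comments on what it uses.

\section{Technical Preliminaries}

\label{sec:preliminaries}

A \emph{perpetual channel} is shared by $n$ stations, which operate in synchronous rounds $1,2,\ldots$ and start with no packets.

\paragraph{Sharing a channel.}

A message is \emph{heard} by all stations when it is the only one transmitted in its round.
Two or more transmissions in a round make a \emph{collision}.
A round is \emph{void} if nothing is heard in it, and \emph{collision detection} lets the stations tell a collision from silence.
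A message carries at most one packet; an algorithm is \emph{adaptive} if its messages may also carry control bits.

\paragraph{Dynamic broadcasting.}

Within a round, transmissions come first, the feedback from the channel next, and injections last.
A station keeps a packet until the packet is heard.
The station is \emph{active in a round} if it holds a packet when the round begins, and a round is \emph{busy} if some station is active in it.
An injection into a station that holds no packets \emph{activates} that station.
As in~\cite[Section~2]{AnantharamuC15}, a station becomes passive at the moment its last packet is heard, so an injection later in that round activates it anew.

\paragraph{Performance metrics.}

The \emph{queues} of an execution are at most $Q$ if the stations never hold more than $Q$ packets in total.
A packet injected in round~$t_1$ and heard in round~$t_2$ has \emph{delay} $t_2-t_1$; the delay is infinite if the packet is never heard.
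The \emph{latency} is the supremum of the delays.

\section{Adversarial Packet Injection}

\label{sec:adversary}

Let $0<\rho<1$ and $\beta\ge 1$ be real numbers.
Write $I(t)$ for the number of packets injected by the end of round~$t$, and $H(t)$ for the number heard by then, with $I(0)=H(0)=0$.
A leaky-bucket adversary of \emph{type $(\rho,\beta)$} obeys the constraint
\begin{equation}
\label{eq:adversary}
I(y)-I(x)\le \rho\,(y-x)+\beta
\qquad\text{for all integers } 0\le x\le y .
\end{equation}
The channel is \emph{$1$-activating} if at most one station is activated in any round.

An algorithm has \emph{strongly universal latency} if its latency is bounded for every $n$ and every type with $\rho<1$, and the bound depends only on $(\rho,\beta)$ for all $\rho$ below some positive constant.

\section{Review of the Broadcast Algorithm}

\label{sec:algorithm}

Algorithm \textsc{Queue-Backoff} does not use names, so we may follow~\cite{AnantharamuC15} and regard a reactivated station as a new one.
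The perpetual channel then guarantees that at most $n$ stations are active in any round.

We say that a station \emph{enters} in the round just after its activation; at most one station enters per round.
The active stations stand in a line in the order of entry, and a station leaves the line when its last packet is heard.
In a busy round, the station at the front transmits a packet, and so does the entering station, if there is one.
An entering station that finds the line empty is itself the front.
All other stations pause.
This rule has two immediate consequences.
\begin{enumerate}
\item[(A)]
Only the station at the front can be heard.
\item[(B)]
A busy round is void only if a station enters in it behind an older active station.
In this case the preceding round is busy too.
\end{enumerate}

\paragraph{Maintaining the line.}

The algorithm is adaptive: a message carries the length of the line and an ``over'' bit that marks the sender's last packet.
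An entering station reports length~$1$, which is correct if it is heard.
Each collision lengthens the line by exactly one station.
So a station that enters with a collision, observes $c$ further collisions, and then hears the length~$\ell$, knows that its position is $\ell-c$.
From then on it increments the length at each collision, and it decrements both the length and its position at each ``over'' bit, including one in that first message.
After every heard message, all stations in the line therefore know its length and their positions, and a new front station takes over in the very next round.

\section{Upper Bounds on Queues and Latency}

\label{sec:bounds}

Fix any execution of \textsc{Queue-Backoff} on a $1$-activating perpetual channel with collision detection, against an adversary of type $(\rho,\beta)$ with $\rho<1$.
We may assume that some packet is injected.
Let $k$ be the greatest number of stations active in one round, so that $1\le k\le n$, and put
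\[
B=\frac{\rho}{1-\rho}\,k+\beta .
\]
For $u\ge t$, the difference $I(u)-H(t)$ counts the packets that are injected by round~$u$ and not heard by round~$t$.

\begin{proposition}
\label{pro:count}
If round $t$ is busy and $u\ge t$, then
\begin{equation}
\label{eq:count}
I(u)-H(t)\;\le\; \rho\,(u-t+2)+B-\max\Bigl\{\frac{\rho}{1-\rho},\,1\Bigr\} .
\end{equation}
\end{proposition}

\begin{proof}
Fix $u$.
The inequality depends on~$t$ only through $\rho t-H(t)$, so we may assume that $t$ maximizes this quantity among the busy rounds up to~$u$.

We obtain the two terms of the maximum together, by using a parameter $j\in\{0,1\}$.
If $j=0$, let $s=t$.
If $j=1$, let $s$ be the last round up to~$t$ in which a packet is heard; stepping back from~$t$ by~(B) shows that $s$ exists and that all rounds in $[s,t]$ are busy.
In both cases, let $v$ be the front station in round~$s$, and let $r$ be the round in which $v$ entered.
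Then all rounds in $[r,t]$ are busy.

We count the void rounds in $(r,t]$ in two ways.
The choice of~$t$ gives $H(t)-H(r)\le\rho\,(t-r)$, so there are at least $(1-\rho)(t-r)$ of them.
By~(B), a station enters in each of them.
These stations are all still active in round~$t$: by~(A) none is heard up to round~$s$, because they come after~$v$, and nothing is heard in $(s,t]$.
If $j=0$, then $v$ is active in round~$t$ as well.
Therefore
\[
(1-\rho)(t-r)\le k-1+j .
\]

Station $v$ was activated in round $r-1$.
The packets injected by round $r-2$ went to older stations, so they were all heard before $v$ reached the front.
If $j=1$, then a packet of~$v$ has also been heard.
Thus $H(t)\ge I(r-2)+j$, and \eqref{eq:adversary} gives
\[
I(u)-H(t)\;\le\;\rho\,(u-r+2)+\beta-j
\;\le\;\rho\,(u-t+2)+\frac{\rho\,(k-1+j)}{1-\rho}+\beta-j .
\]
The last three terms add up to $B-\frac{\rho}{1-\rho}$ for $j=0$, and to $B-1$ for $j=1$.
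\end{proof}

The following is Theorem~3 of Aldawsari et al.~\cite{AldawsariCK21}, with the bounds for small injection rates made explicit.

\begin{theorem}
\label{thm:main}
Let \textsc{Queue-Backoff} run on a $1$-activating perpetual channel with collision detection and $n$ stations, against an adversary of type $(\rho,\beta)$ with $\rho<1$.
Then its queues and latency are at most
\[
\frac{\rho}{1-\rho}\,n+\beta
\qquad\text{and}\qquad
\frac{\rho}{(1-\rho)^2}\,n+\frac{\beta}{1-\rho}\, ,
\]
respectively.
If $\rho<\frac12$, then they are also at most $\frac{(1-\rho)\beta}{1-2\rho}$ and $\frac{\beta}{1-2\rho}$, respectively.
In particular, this adaptive algorithm has strongly universal latency on such channels.
\end{theorem}

\begin{proof}
We show that the queues are at most~$B$ and the latency is at most $\frac{B}{1-\rho}$.
The two displayed bounds follow because $k\le n$.

\emph{Queues.}
The stations hold $I(t)-H(t)$ packets at the end of round~$t$.
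If $t$ is not busy, then these were all injected in round~$t$, so there are at most $\rho+\beta\le B$ of them.
If $t$ is busy, then \eqref{eq:count} with $u=t$ bounds their number by~$B$, since $2\rho\le 1$ for $\rho\le\frac12$, and $2\rho\le\frac{\rho}{1-\rho}$ for $\rho\ge\frac12$.

\emph{Latency.}
A delay of~$1$ meets the bound, as $B\ge 1$.
Suppose that a packet injected into a station~$w$ in round $t-1$ has delay at least~$d$, for an integer $d\ge 2$.
Put $u=t+d-2$, so that $w$ is active throughout $[t,u+1]$.
To each of the $d-1$ rounds in $(t,u+1]$ we assign a packet transmitted in it: the packet that is heard or, if the round is void, the packet of the entering station given by~(B).
The assigned packets are distinct, because the entering stations are distinct and, standing behind~$w$, are not heard in this interval.
Every assigned packet is injected by round~$u$ and is not heard by round~$t$.
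Hence \eqref{eq:count} gives
\[
d-1\;\le\; I(u)-H(t)\;\le\;\rho\, d+B-1 ,
\]
that is, $d\le\frac{B}{1-\rho}$.

\emph{Small injection rates.}
Every active station holds a packet, so the queue bound implies $k\le B$.
Substituting this into the definition of~$B$ gives $B\le\frac{\rho}{1-\rho}\,B+\beta$.
For $\rho<\frac12$ this means $B\le\frac{(1-\rho)\beta}{1-2\rho}$, which yields the two remaining bounds.
\end{proof}

\section{Conclusion}

\label{sec:conclusion}

All parts of Theorem~\ref{thm:main} come from inequality~\eqref{eq:count}.
The number of stations enters the argument only as an upper bound on how many of them are active together.
The two displayed bounds of the theorem therefore remain valid when $n$ is replaced by the greatest number of simultaneously active stations in the execution.
The order in which a station transmits its own packets is never used, so the bounds hold for any such order.

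\end{document}
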